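# NECESSARY AND SUFFICIENT CONDITIONS FOR FIXED POINT THEOREMS OF HYBRID TYPE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized hybrid mappings, strict pseudo-contractions, and many of their extensions are defined by one linear inequality between the squared distances of $x,y,Tx,Ty$. We consider all such inequalities that hold for constant mappings and for translations. In an infinite-dimensional Hilbert space, we determine exactly which of them force a self-mapping to have (1) a fixed point on every bounded closed convex set, (2) a fixed point on a closed convex set whenever an orbit is bounded, and (3) an attractive point on an arbitrary set whenever an orbit is bounded. Property (3) holds if and only if the inequality defines a subclass of the generalized hybrid mappings. Property (1) holds if and only if it does so after averaging with the identity. The criterion for (2) is nonlinear in the coefficients and gives new fixed point theorems. We also obtain a fixed point theorem depending on the dimension, the best demimetric constant under (1), and the threshold $1/\sqrt2$ for Kannan mappings on bounded closed convex sets in infinite-dimensional Hilbert spaces.

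*Mathematics Subject Classification.* 47H09, 47H10.

*Key words and phrases.* Fixed point, attractive point, generalized hybrid mapping, demimetric mapping.

## 1. Introduction

In this paper, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $I$ is the identity. Domains of mappings are nonempty, and no continuity is assumed. For $C\subset H$ and $T:C\to H$, we write $F(T)$ for the fixed point set. A point $z\in H$ is *attractive* [19] if $\|Tx-z\|\le\|x-z\|$ for all $x\in C$.

Kocourek, Takahashi, and Yao [13] called $T$ *generalized hybrid* if, for some $\kappa,\kappa'\in\mathbb R$,
$$\kappa\|Tx-Ty\|^2+(1-\kappa)\|x-Ty\|^2\le\kappa'\|Tx-y\|^2+(1-\kappa')\|x-y\|^2\tag{1.1}$$
for all $x,y\in C$. Nonexpansive, nonspreading [14], hybrid [17], and $\lambda$-hybrid [1] mappings are examples. Kondo and Takahashi [15] solved common fixed point and split common fixed point problems for such mappings and for strict pseudo-contractions [4], assuming that a solution exists.

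Existence theorems have been extended repeatedly by adding terms to (1.1). Kawasaki and Takahashi [12] arrived at the *widely more generalized hybrid* mappings, which satisfy
$$\begin{aligned}&\alpha\|Tx-Ty\|^2+\beta\|x-Ty\|^2+\gamma\|Tx-y\|^2+\delta\|x-y\|^2\\&\quad+\varepsilon\|x-Tx\|^2+\zeta\|y-Ty\|^2+\eta\|(x-Tx)-(y-Ty)\|^2\le0\end{aligned}\tag{1.2}$$
for all $x,y\in C$. Every homogeneous linear inequality between the squared distances of the four points has this form. Set
$$\begin{gathered}\sigma=\alpha+\beta+\gamma+\delta,\qquad p=\alpha+\gamma,\qquad q=\alpha+\beta,\\ a=p+\varepsilon+\eta,\qquad b=\alpha+\eta,\qquad c=q+\zeta+\eta.\end{gathered}$$

**Theorem 1.1** ([12]). *Let $C\subset H$ be closed and convex and let $T:C\to C$ satisfy (1.2) with $\sigma\ge0$. Suppose that $a>0$ and $c\ge q$, or that $c>0$ and $a\ge p$. If $\{T^nx\}$ is bounded for some $x\in C$, then $F(T)\neq\emptyset$.*

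Further sufficient conditions are given in [10, 11]. We ask where this line of generalization ends. For fixed coefficients, consider the following properties:

- **(P1)** Every self-mapping of a bounded closed convex subset of $H$ that satisfies (1.2) has a fixed point.
- **(P2)** Every self-mapping of a closed convex subset of $H$ that satisfies (1.2) and has a bounded orbit has a fixed point.
- **(P3)** Every self-mapping of a subset of $H$ that satisfies (1.2) and has a bounded orbit has an attractive point.

The projection of an attractive point onto a closed convex domain is a fixed point. Hence, (P3) $\Rightarrow$ (P2) $\Rightarrow$ (P1). We use two assumptions:

- **(H1)** Every constant mapping satisfies (1.2).
- **(H2)** Every translation satisfies (1.2).

Both hold if the class defined by (1.2) contains all firmly nonexpansive mappings, or all contractions. Thus, they cover every inequality (1.2) that generalizes nonexpansiveness. Define
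$$k=2b-a-c,\qquad m=\max\{a,c\},\qquad \Lambda=\begin{cases}m&\text{if }m\le b,\\ m+(m-b)^2/k&\text{if }m>b.\end{cases}\tag{1.3}$$
Under (H1) and (H2), we have $k>0$ in the second case; see Lemma 2.2.

Assuming (H1), (H2), and $\dim H=\infty$, we prove that
$$\begin{aligned}\text{(P1)}&\iff\sigma=0,\ \ a+c>0;\\ \text{(P2)}&\iff\sigma=0,\ \ a+c>0,\ \ \Lambda\ge p;\\ \text{(P3)}&\iff\sigma=0,\ \ a+c\ge2p>0.\end{aligned}$$
It follows that, among these inequalities, (P3) cannot be extended beyond generalized hybrid mappings. The same holds for (P1), up to replacing $T$ by $(1-t)I+tT$.

Sufficiency for (P1) and (P3) comes from symmetrization and averaging, which are known devices; see [10, 11, 13]. To our knowledge, the three necessity statements and the full sufficiency statement for (P2) are new. The latter uses (1.2) along a whole segment, and it applies to inequalities outside Theorem 1.1. We also characterize (P1) when (H2) is replaced by $\beta=\gamma$. The remaining inequalities are not classified; see Remark 3.1.

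## 2. Preliminaries

Given $T:C\to H$ and $x,y\in C$, we always write
$$d=x-y,\qquad u=x-Tx,\qquad v=y-Ty,\qquad w=u-v.$$
Expanding (1.2) gives $Q(d,u,v)\le0$, where
$$Q(d,u,v)=\sigma\|d\|^2-2\langle d,pu-qv\rangle+a\|u\|^2-2b\langle u,v\rangle+c\|v\|^2.\tag{2.1}$$
We then call $T$ a *$Q$-mapping*. Condition (H1) says that $Q(u-v,u,v)\le0$ for all $u,v$, and (H2) says that $Q(d,u,u)\le0$ for all $d,u$. The class of $Q$-mappings does not change if we multiply $Q$ by a positive number or exchange $(p,a)$ with $(q,c)$.

**Lemma 2.1** ([13, 19]). *Let $T:C\to C$ be a generalized hybrid mapping with a bounded orbit. Then, $T$ has an attractive point. If $C$ is closed and convex, then $T$ has a fixed point.*

**Lemma 2.2.** *Condition (H1) implies $k\ge0$, $\sigma+a\le2p$, and $\sigma+c\le2q$. If (H2) also holds, we have the following:*

(a) *$\sigma\le0$. If $\sigma=0$, then $p=q$ and $Q(d,u,v)\le2p(\|w\|^2-\langle d,w\rangle)$.*

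(b) *If $k=0$, then $p=q$ and $a=b=c$.*

(c) *There are real numbers $a_0,b_0,c_0,r_1,r_2$ with $a_0\le0$ and $a_0-b_0+c_0\le0$ such that*
$$Q(d,u,v)=a_0\|d\|^2-b_0\langle d,w\rangle+c_0\|w\|^2-k\|u-r_1d-r_2w\|^2.$$

(d) *$\Phi(s,t):=as^2-2bst+ct^2\le\Lambda(s-t)^2$ for all $s,t\ge0$.*

*Proof.* For the first assertions, take $u=v$, $v=0$, and $u=0$ in (H1). Substituting $v=u-w$ into (2.1) yields
$$Q=\sigma\|d\|^2-2q\langle d,w\rangle+c\|w\|^2+2\langle u,(q-p)d+(b-c)w\rangle-k\|u\|^2.\tag{2.2}$$
This is nonpositive when $w=0$ and when $w=d$. The case $w=0$ shows that $\sigma\le0$, and that $p=q$ if $\sigma k=0$. If $\sigma=0$, then
$$Q(d,u,v)=2p(\|w\|^2-\langle d,w\rangle)+Q(w,u,v),$$
which proves (a). If $k=0$, the case $w=d$ gives $b=c$, and (b) follows.

For (c), complete the square in $u$ in (2.2), taking $r_1=r_2=0$ if $k=0$. Then, put $w=0$ or $w=d$ and choose $u$ so that the square vanishes.

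For (d), we may assume $a\ge c$. We have
$$\Phi(1+\xi,\xi)=a+2(a-b)\xi-k\xi^2,\tag{2.3}$$
whose maximum over $\xi\ge0$ is $\Lambda$. This settles $s>t$ by homogeneity. Finally, $\Phi(s,s)\le0$, and $\Phi(s,t)\le\Phi(t,s)$ for $s<t$. □

**Lemma 2.3.** *Assume (H1), $\sigma\ge0$, and $a+c>0$. Then, $p+q>0$. With $t=\min\{1,(a+c)/(p+q)\}$, the mapping $(1-t)I+tT$ is generalized hybrid for every $Q$-mapping $T$.*

*Proof.* Lemma 2.2 gives $p+q\ge(a+c)/2$. Adding the inequalities for $(x,y)$ and $(y,x)$, we obtain
$$(a+c)(\|u\|^2+\|v\|^2)-4b\langle u,v\rangle\le2(p+q)\langle d,w\rangle.\tag{2.4}$$
With $\kappa=2b/(t(p+q))$, it follows that
$$\|tu\|^2+\|tv\|^2-2\kappa\langle tu,tv\rangle\le2\langle d,tw\rangle.$$
This is (1.1) for $(1-t)I+tT$ with $\kappa'=\kappa-1$. □

Under the same assumptions, $T$ is *demiclosed*: if $y_n\rightharpoonup x\in C$ and $y_n-Ty_n\to0$, then $x=Tx$. To see this, put $y=y_n$ in (2.4) and pass to the limit.

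The next lemma is of Kirszbraun type, and its proof follows the standard method; see Minty [16].

**Lemma 2.4.** *Let $0<\lambda\le b'$ and*
$$R(d,u,v)=\lambda(\|u\|^2+\|v\|^2)-2b'\langle u,v\rangle-2\langle d,u-v\rangle.$$
*Every $R$-mapping $T:C\to H$ extends to an $R$-mapping on $H$.*

*Proof.* By Zorn's lemma, it suffices to add one point $y$. We have $R(0,v,v)\le0$ and $R(d,u,v)=R(-d,v,u)$. Thus, we only need $v$ with $R(x-y,x-Tx,v)\le0$ for all $x\in C$. Each condition defines a weakly compact set, so we may consider finitely many points $x_i$.

Put $u_i=x_i-Tx_i$ and $R_i(v)=R(x_i-y,u_i,v)$. Let $v^*$ minimize the coercive convex function $\max_iR_i$. There are convex weights $\pi_i$, supported on the active indices, such that $v^*$ minimizes $\sum\pi_iR_i$. With $\bar u=\sum\pi_iu_i$, expansion gives
$$\max_iR_i(v^*)\le\sum_i\pi_iR_i(\bar u)=\frac12\sum_{i,j}\pi_i\pi_jR(x_i-x_j,u_i,u_j)+(\lambda-b')\|\bar u\|^2\le0.\qquad\square$$

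We will also use the mapping $T_0:[0,1]\to[0,1]$ given by $T_00=1$ and $T_0x=0$ for $x>0$. It has no fixed point. As it is nonincreasing,
$$w^2-dw=(T_0x-T_0y)^2-d(T_0x-T_0y)\ge0.\tag{2.5}$$

## 3. Main theorems

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space and assume (H1) and (H2). Then, the following assertions hold:*

(a) *(P1) holds if and only if $\sigma=0$ and $a+c>0$. Equivalently, there is $t\in(0,1]$ such that $(1-t)I+tT$ is generalized hybrid for every $Q$-mapping $T$.*

(b) *(P2) holds if and only if $\sigma=0$, $a+c>0$, and $\Lambda\ge p$.*

(c) *(P3) holds if and only if $\sigma=0$ and $a+c\ge2p>0$. Equivalently, every $Q$-mapping is generalized hybrid.*

**Theorem 3.2.** *Let $H$ be an infinite-dimensional real Hilbert space and assume (H1) and $\beta=\gamma$. Then, (P1) holds if and only if $\sigma\ge0$ and $a+c>0$.*

We first prove the existence statement in Theorem 3.1(b) and then construct the counterexamples. The letter $K$ denotes a positive constant that may change from one occurrence to the next.

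### 3.1. Existence of fixed points

**Lemma 3.1.** *Assume (H1), (H2), $\sigma=0$, and $a+c>0$. There is $K$, depending only on $Q$, such that every $Q$-mapping $T:C\to H$ with convex domain satisfies*
$$2p\langle d,w\rangle\ge\Lambda\|u\|^2-K\|v\|(\|u\|+\|v\|)\tag{3.1}$$
*for all $x,y\in C$.*

*Proof.* We may assume $p=q=1$ and $a\ge c$. Then, $a>0$ and $b\ge(a+c)/2>0$. Hence,
$$2\langle d,w\rangle\ge\Phi(\|u\|,\|v\|).\tag{3.2}$$
If $a\le b$, this proves (3.1). Suppose that $a>b$ and put $\theta=(a-b)/(b-c)\in(0,1)$. By (2.3),
$$\Phi(1,\theta)=\Lambda(1-\theta)^2,\qquad\Phi(1,s)>0\quad(0\le s\le\theta).\tag{3.3}$$
If $\|v\|\ge\theta^2\|u\|$, then (3.1) again follows from (3.2). Thus, assume $\|v\|<\theta^2\|u\|$.

For $r\in[0,1]$, put $u_r=(I-T)(y+rd)$. These vectors are bounded by (3.2), because $a>0$. Let $\Gamma(r)\subset\mathbb R^2$ be the convex hull of all limits of $(\langle d,u_{s_i}\rangle,\|u_{s_i}\|^2)$ along sequences $s_i\to r$, including the constant sequence. For $(G,X)\in\Gamma(r)$ and $(G',X')\in\Gamma(r')$, we have
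$$aX-2b\sqrt{XX'}+cX'-2(r-r')(G-G')\le0.\tag{3.4}$$
For the limits themselves, this follows from (3.2). It passes to the convex hulls because the left side is convex in each of the two pairs separately.

Let $J\ge1$ be an integer with $\theta^{J+1}\|u\|\ge\|v\|$. Set $\ell_j=\theta^j\|u\|$ for $0\le j\le J$ and $\ell_{J+1}=\|v\|$. Define $r_0=1$, $r_{J+1}=0$, and
$$r_j=\inf\{r\in[0,1]:\|u_r\|\ge\ell_j\}\qquad(1\le j\le J).$$
Then, $r_0\ge\dots\ge r_{J+1}$. For $1\le j\le J$, the set $\Gamma(r_j)$ contains a point with second coordinate at least $\ell_j^2$ and a point with second coordinate at most $\ell_j^2$. We can therefore choose $(G_j,\ell_j^2)\in\Gamma(r_j)$. At the endpoints, take $G_0=\langle d,u\rangle$ and $G_{J+1}=\langle d,v\rangle$.

From (3.3) and (3.4),
$$2(r_j-r_{j+1})(G_j-G_{j+1})\ge\Phi(\ell_j,\ell_{j+1})>0\qquad(0\le j\le J).$$
Both factors are positive, and the Cauchy–Schwarz inequality gives
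$$\begin{aligned}2\langle d,w\rangle&=2\sum_{j=0}^J(r_j-r_{j+1})\sum_{j=0}^J(G_j-G_{j+1})\\&\ge\Big(\sum_{j=0}^{J-1}\sqrt\Lambda\,(\ell_j-\ell_{j+1})\Big)^2\ge\Lambda\|u\|^2-2\Lambda\ell_J\|u\|.\end{aligned}$$
If $v\ne0$, take the largest admissible $J$, for which $\ell_J<\theta^{-2}\|v\|$. If $v=0$, let $J\to\infty$. □

The next proof uses Browder's regularization [3]. As $T$ may be discontinuous, we average the iterates of the regularized mapping instead of taking a fixed point of it.

**Lemma 3.2.** *Assume (H1), (H2), $\sigma=0$, $a+c>0$, and $\Lambda\ge p$. Then, (P2) holds.*

*Proof.* Normalize $p=q=1$ and put $h=(a+c)/2$. Inequality (2.4) becomes
$$h(\|u\|^2+\|v\|^2)-2b\langle u,v\rangle\le2\langle d,w\rangle.\tag{3.5}$$
Let $C$ be closed and convex, let $T:C\to C$ be a $Q$-mapping, and let $x_n=T^nx_0$ be bounded. Put $u_n=x_n-x_{n+1}$.

Fix a Banach limit $\mathrm{LIM}$. The *mean* of a bounded sequence $\{z_n\}$ is the vector $\bar z$ with $\langle\bar z,\cdot\rangle=\mathrm{LIM}\langle z_n,\cdot\rangle$. The mean of $\{x_n\}$ belongs to $C$, and we take it as the origin. The mean of $\{u_n\}$ is zero. Since
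$$2\langle x_n-y,u_n\rangle=\|x_n-y\|^2-\|x_{n+1}-y\|^2+\|u_n\|^2,$$
we have
$$\mathrm{LIM}\,2\langle x_n-y,u_n-v\rangle=\mathrm{LIM}\|u_n\|^2+2\langle y,v\rangle.$$
Apply $\mathrm{LIM}$ to (3.1) and (3.5) with $x=x_n$. As $\Lambda\ge1$, we obtain, for all $y\in C$,
$$2\langle y,v\rangle\ge-K(\|v\|+\|v\|^2),\tag{3.6}$$
$$2\langle y,v\rangle\ge h\|v\|^2-K.\tag{3.7}$$

Let $t=\min\{1,h/2\}$ and $\rho>0$. Define a sequence in $C$ by
$$y_0=0,\qquad v_n=y_n-Ty_n,\qquad y_{n+1}=\frac{y_n-tv_n}{1+\rho}.$$
By (3.7), $(1+\rho)^2\|y_{n+1}\|^2\le\|y_n\|^2+K$. Thus, $\{y_n\}$ is bounded, and so is $\{v_n\}$. Let $\bar y,\bar v$ be their means and put
$$Y=\mathrm{LIM}\|y_n\|^2,\qquad V=\mathrm{LIM}\|v_n\|^2,\qquad P=\mathrm{LIM}\langle y_n,v_n\rangle.$$
Shift invariance gives
$$t\bar v=-\rho\bar y,\qquad2\rho Y\le t^2V-2tP.\tag{3.8}$$
Apply (3.5) to $(y_n,y_j)$ and take $\mathrm{LIM}$ in both indices. Using $\|\bar y\|^2\le Y$ and (3.8), we obtain
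$$hV\le b\|\bar v\|^2+2P-2\langle\bar y,\bar v\rangle\le\frac{b\rho^2}{t^2}Y+tV.$$
Hence, $V\le K\rho^2Y$, where $K$ is independent of $\rho$. From (3.6) and (3.8),
$$2\rho Y\le K(\sqrt V+V)\le K(\rho\sqrt Y+\rho^2Y).$$
For small $\rho$, this gives $Y+\rho^{-2}V\le K$. Consequently, some $n$ satisfies $\|y_n\|^2+\rho^{-2}\|v_n\|^2\le K+1$.

Letting $\rho\to0$, we obtain a bounded sequence $\{z_i\}\subset C$ with $z_i-Tz_i\to0$. By demiclosedness, its weak cluster points are fixed points. □

### 3.2. Counterexamples

We work in separable spaces, which we identify with closed subspaces of the infinite-dimensional space $H$. Inequalities between sequences are understood coordinatewise, and $e_i$ denotes a coordinate vector.

**Lemma 3.3.** *Assume (H1), $p=q$, $\sigma\ge0$, and $a+c\le0$. Then, (P1) fails.*

*Proof.* Put $\ell=(a+c+2b)/4$ and $\mu=k/4$. Then, $\mu\ge\max\{\ell,0\}$ and
$$\begin{aligned}Q&=Q_0+\tfrac{a-c}2\,(\|u\|^2-\|v\|^2),\\ Q_0&=\sigma\|d\|^2-2p\langle d,w\rangle+\ell\|w\|^2-\mu\|u+v\|^2.\end{aligned}$$
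Condition (H1) reads
$$(\sigma-2p+\ell)\|w\|^2+\tfrac{a-c}2\langle w,u+v\rangle-\mu\|u+v\|^2\le0.$$
Thus, $\sigma+\ell\le2p$. If $a\ne c$, this inequality is strict and $\mu>0$.

If $\ell>0$, set $\nu=\ell$ and $\tau=\min\{1,p/(2\ell)\}$. If $\ell\le0$, set $\nu=\min\{\mu,p-\ell\}$ and $\tau=1$. In both cases, $0<\tau\le1$ and
$$\begin{gathered}\max\{\ell,0\}\le\nu\le\mu,\qquad(\ell+\nu)\tau\le p,\\ \omega:=\nu\tau^2-\max\{\sigma-2p\tau+\ell\tau^2,0\}\ge0,\end{gathered}$$
with $\omega>0$ if $a\ne c$. In the first case, this follows from $\omega=\min\{\ell\tau^2,2p\tau-\sigma\}$ and $p\ge(\sigma+\ell)/2\ge\sqrt{\sigma\ell}$. In the second, it follows from $\omega=\nu$ and $p-\ell\ge(\sigma-\ell)/2\ge0$.

Consider $Tx=(1-\tau)x+g(x)$, where $x\ge0$ and $g(x)\ge0$. Put
$$E=\langle g(x),y\rangle+\langle g(y),x\rangle,\qquad E_0=\langle g(x),x\rangle+\langle g(y),y\rangle,$$
and $L=2|p+(\nu-\ell)\tau|$. Replacing $\mu$ by $\nu$ and expanding, we have
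$$\begin{aligned}Q_0\le{}&(\sigma-2p\tau+\ell\tau^2)\|x-y\|^2-\nu\tau^2\|x+y\|^2+2((\ell+\nu)\tau-p)E\\&+LE_0+\ell\|g(x)-g(y)\|^2-\nu\|g(x)+g(y)\|^2.\end{aligned}$$
All inner products between $x,y,g(x),g(y)$ are nonnegative. Therefore,
$$Q_0\le-\omega(\|x\|^2+\|y\|^2)+LE_0.\tag{3.9}$$

If $a=c$, take $C=[0,1]$, $g(0)=1$, and $g(x)=0$ for $x>0$. Then, $E_0=0$, so $T:C\to C$ is a $Q$-mapping without fixed points.

If $a\ne c$, take $C=\{x\in\ell^2:x\ge0,\ \|x\|\le1/\tau\}$. Fix $\rho\in(0,\tau/2]$ with $L\rho\le\omega$. For each $x\in C$, choose $i$ with $2x_i\le\rho\|x\|^2$, and define
$$g(x)=\Big(\tau x_i+\sqrt{1-\tau^2\|x\|^2+\tau^2x_i^2}\Big)e_i.$$
Then, $\|x-Tx\|=\|\tau x-g(x)\|=1$ and $\langle g(x),x\rangle\le2x_i\le\rho\|x\|^2$. Hence, $Q=Q_0\le0$ by (3.9). Finally, $Tx\ge0$ and
$$\|Tx\|^2=(1-2\tau)\|x\|^2+2\langle g(x),x\rangle+1\le(1-\tau)\tau^{-2}+1\le\tau^{-2}.$$
Thus, $T$ maps $C$ into itself and has no fixed point. □

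Kakutani's example [8] yields fixed point free mappings for which $I-T$ has an arbitrarily small Lipschitz constant; see [6]. We need more, because the slack in (1.2) may vanish when $x-y$ is a certain multiple of $x-Tx$. The following mapping is firmly nonexpansive on those pairs.

**Lemma 3.4.** *Let $C=\{x\in\ell^2(\mathbb Z):x\ge0,\ \|x\|\le1\}$ and $\rho>0$. There is a mapping $T:C\to C$ without fixed points such that*
$$\|w\|\le\rho\|d\|,\qquad\|w\|^2\le\rho\langle d,w\rangle+\rho^2\|d-\kappa u\|^2\tag{3.10}$$
*for all $x,y\in C$ and $|\kappa|\le1/\rho$.*

*Proof.* In this proof, all constants $K$ are absolute. Let $(Mx)_j=(x_{j-1}+x_{j+1})/2$. Since
$$\langle Mx,x\rangle=\|x\|^2-\frac12\sum_j(x_{j+1}-x_j)^2,$$
we have $0\le\langle Mx,x\rangle<1$ on $C$. For $x\in C$, define
$$\theta=\frac{1-\langle Mx,x\rangle}2,\qquad G=Mx+\theta e_0,\qquad g=x-\frac G{\|G\|},\qquad f=\theta\exp(-x_0).$$
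Here, $0<f\le\theta\le1/2$ and $1/3\le\max\{1-2\theta,\theta\}\le\|G\|\le3/2$. The functions $g$, $f$, and $\nabla f=-\exp(-x_0)G$ are Lipschitz on $C$. Moreover, $x-g\in C$ and
$$\langle\nabla f,g\rangle=\exp(-x_0)\|G\|\Big(1-\Big\langle x,\frac G{\|G\|}\Big\rangle\Big)\ge\frac{\|g\|^2}{18}.\tag{3.11}$$

We show that
$$\|g\|\ge\theta^2/72.\tag{3.12}$$
We may assume $\|g\|\le1/2$, so that $\|x\|\ge1/2$. The vector
$$h=G-\langle G,x\rangle x=-\|G\|g-\langle G,g\rangle x$$
satisfies $\|h\|\le3\|g\|$. As $\langle G,x\rangle=1-2\theta+\theta x_0\le1-\theta$, we have $Mx\le(1-\theta)x+h$.

Let $N=\lceil2/\theta\rceil\le3/\theta$. Put $\psi_j=\cos(\pi j/(2N))$ for $|j|\le N$ and $\psi_j=0$ otherwise. Then, $M\psi\ge\cos(\pi/(2N))\psi\ge(1-\theta/2)\psi$. Taking convolutions gives
$$(1-\theta/2)\,\psi*x\le\psi*Mx\le(1-\theta)\,\psi*x+\psi*h.$$
Since $\psi*x\ge x$, we obtain $0\le(\theta/2)x\le\psi*h$. Thus, $\theta/4\le2N\|h\|\le18\|g\|/\theta$, which proves (3.12).

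Put $n(x)=g(x)/\|g(x)\|$. By (3.11) and (3.12),
$$\langle\nabla f(x),n(x)\rangle\ge K^{-1}f(x)^2,\qquad\|n(x)-n(y)\|\le Kf(x)^{-2}\|d\|.\tag{3.13}$$
For $0<t\le1/72$, define
$$Tx=x-tf(x)^5n(x).$$
By (3.12), $Tx$ lies on the segment from $x$ to $x-g(x)$. Hence, $T$ maps $C$ into itself, and it has no fixed point. We verify (3.10) when $t$ is small in terms of $\rho$.

Write $f=f(x)$. We have
$$w/t=(f^5-f(y)^5)\,n(x)+f(y)^5(n(x)-n(y)).\tag{3.14}$$
Consequently,
$$\|w\|\le Ktf^3\|d\|\quad\text{if }f(y)\le2f.\tag{3.15}$$
Exchanging $x$ and $y$ if necessary, we obtain $\|w\|\le Kt\|d\|$ for all pairs. This gives the first inequality in (3.10). It also gives the second when $\|d\|\ge2\|u\|/\rho$, because then $\|d-\kappa u\|\ge\|d\|/2$.

It remains to consider $\|d\|<2tf^5/\rho$. For small $t$, we have $f/2\le f(y)\le2f$. Write $d=s\,n(x)+d'$ with $d'\per n(x)$. Taylor's formula, (3.13), and $s^2\ge\|d\|^2-\|d\|\|d'\|$ give
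$$s(f-f(y))\ge K^{-1}f^2\|d\|^2-K\|d\|\|d'\|-K\|d\|^3.$$
As $n(x)$ and $n(y)$ are unit vectors,
$$\begin{aligned}\langle d,n(x)-n(y)\rangle&=\frac s2\|n(x)-n(y)\|^2+\langle d',n(x)-n(y)\rangle\\&\ge-Kf^{-4}\|d\|^3-Kf^{-2}\|d\|\|d'\|.\end{aligned}$$
Also, $f^5-f(y)^5=5\xi^4(f-f(y))$ for some $\xi\in[f/2,2f]$. Substituting into (3.14) yields
$$\langle d,w\rangle/t\ge K^{-1}f^6\|d\|^2-Kf^3\|d\|\|d'\|-Kf\|d\|^3.$$
Since $f\|d\|^3\le(2t/\rho)f^6\|d\|^2$, the last term is absorbed by the first for small $t$. Young's inequality for the middle term then gives
$$\langle d,w\rangle+Kt\|d'\|^2\ge K^{-1}tf^6\|d\|^2.$$
By (3.15), the right side is at least $\|w\|^2/(Kt)$. For small $t$, it follows that $\langle d,w\rangle+\rho\|d'\|^2\ge\|w\|^2/\rho$. Finally, $\|d'\|\le\|d-\kappa u\|$, as $d'$ is the component of $d$ orthogonal to $u$. □

**Lemma 3.5.** *Assume (H1), (H2), and $\sigma<0$. Then, (P1) fails.*

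*Proof.* Use the representation in Lemma 2.2(c), and note that $\sigma=a_0-kr_1^2$.

If $a_0<0$, the mapping in Lemma 3.4 satisfies $Q\le(a_0+|b_0|\rho+|c_0|\rho^2)\|d\|^2\le0$ for small $\rho$.

If $a_0=0$ and $b_0\le0$, then $c_0\le b_0$. By (2.5), the mapping $T_0$ satisfies $Q\le b_0(w^2-dw)\le0$.

If $a_0=0$ and $b_0>0$, then $r_1\ne0$. Put $z=d-u/r_1+(r_2/r_1)w$ and apply (3.10) with $\kappa=1/r_1$. We obtain
$$\begin{aligned}Q&=c_0\|w\|^2-b_0\langle d,w\rangle+\sigma\|z\|^2\\&\le\Big(c_0-\frac{b_0}\rho+2b_0\rho\frac{r_2^2}{r_1^2}\Big)\|w\|^2+(\sigma+2b_0\rho)\|z\|^2,\end{aligned}$$
which is nonpositive for small $\rho$. □

**Lemma 3.6.** *Assume (H1), (H2), $\sigma=0$, and $a+c>0$. If $a+c<2p$, then (P3) fails. If $\Lambda<p$, then (P2) fails.*

*Proof.* Normalize $p=q=1$. For $0<r<1$ and $n\in\mathbb Z$, define vectors in $\ell^2(\mathbb Z)$ by
$$x_n=\sqrt{1-r^2}\sum_{i\ge0}r^ie_{n-i},\qquad u_n=x_n-x_{n+1}.$$
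Then, $x_n\rightharpoonup0$ as $|n|\to\infty$, and
$$\langle x_n,x_j\rangle=r^{|n-j|},\qquad\|u_n\|^2=2(1-r),\qquad|\langle u_n,u_j\rangle|\le(1-r)^2\quad(n\ne j).$$
Because $x_n\mapsto x_{n+1}$ is an isometry, $2\langle x_n-x_j,u_n-u_j\rangle=\|u_n-u_j\|^2$. Hence, for $n\ne j$,
$$Q(x_n-x_j,u_n,u_j)\le2(1-r)\big(a+c-2+|1-b|(1-r)\big).\tag{3.16}$$

Suppose that $a+c<2$. Choose $r$ so close to $1$ that the right side equals $-\omega<0$. Let $h=\rho u_0$, where $0<\rho<1$ and $4\rho\|u_0\|^2\le\omega$. The points $x_n$ and $x_n+h$, $n\in\mathbb Z$, are all distinct. On the bounded set that they form, define
$$Tx_n=x_{n+1},\qquad T(x_n+h)=x_{n+1}+h.$$
Pairs with equal indices satisfy $Q\le0$ by (H2). For the other pairs, $Q\le-\omega+4\|h\|\|u_0\|\le0$.

If $z$ were attractive, the sequences $\langle x_n,z\rangle$ and $\langle x_n,z-h\rangle$ would be nondecreasing. Both tend to zero as $n\to\pm\infty$, so both would vanish. This would give $\langle u_0,h\rangle=0$, a contradiction. Thus, (P3) fails.

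Next, suppose that $\Lambda<1$. Let $R$ be the form in Lemma 2.4 with $\lambda=\Lambda$ and $b'=\max\{b,\Lambda\}$. From $\Lambda\ge m>0$ and Lemma 2.2(d),
$$R-Q=(\Lambda-a)\|u\|^2+(\Lambda-c)\|v\|^2-2(b'-b)\langle u,v\rangle\ge0.$$
It therefore suffices to construct an $R$-mapping. By the computation (3.16) for $R$, the assignment $Tx_n=x_{n+1}$ is an $R$-mapping when $r$ is close to $1$. Take a unit vector $e$ orthogonal to all $x_n$, and also set
$$T(se)=(s+\rho/s)e\qquad(s\ge1),$$
where $0<\rho\le1$.

For two points $se$ and $s'e$, we have $\langle u,v\rangle>0$ and $w=\rho d/(ss')$. Thus, $R\le\Lambda\|w\|^2-2\langle d,w\rangle\le0$. For the pair $(x_n,se)$,
$$R=2(\Lambda-1)(1-r)+\Lambda\rho^2/s^2+2\rho,$$
which is negative for small $\rho$. By Lemma 2.4, $T$ extends to an $R$-mapping of $H$ into itself. The orbit of $x_0$ is bounded.

If $z$ were a fixed point, then
$$0\ge R\big(se-z,-(\rho/s)e,0\big)\ge\frac{2\rho}s\big(s-\langle z,e\rangle\big)$$
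for all $s\ge1$, which is impossible. Thus, (P2) fails. □

### 3.3. Proofs of the theorems

*Proof of Theorem 3.1.* (a) If $\sigma=0$ and $a+c>0$, Lemma 2.3 provides the required $t$. The existence of such a $t$ implies (P1) by Lemma 2.1.

Conversely, assume (P1). Lemma 2.2 gives $\sigma\le0$, and Lemma 3.5 excludes $\sigma<0$. Thus, $\sigma=0$ and $p=q$. Lemma 3.3 now gives $a+c>0$.

(b) Sufficiency is Lemma 3.2. Necessity follows from (a) and Lemma 3.6.

(c) If $\sigma=0$ and $a+c\ge2p>0$, then $t=1$ in Lemma 2.3. Hence, every $Q$-mapping is generalized hybrid, which implies (P3) by Lemma 2.1. Conversely, (P3) implies (P1), so $\sigma=0$, $a+c>0$, and $p=q>0$. Lemma 3.6 gives $a+c\ge2p$. □

*Proof of Theorem 3.2.* Sufficiency follows from Lemmas 2.3 and 2.1. For necessity, note that $p=q$. If $\sigma<0$, then $Q(d,u,u)=\sigma\|d\|^2-k\|u\|^2\le0$, so (H2) holds and Lemma 3.5 applies. If $\sigma\ge0$ and $a+c\le0$, apply Lemma 3.3. □

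**Remark 3.1.** The criterion in Theorem 3.2 is not necessary under (H1) alone. Consider
$$\|Tx-Ty\|^2\le\tfrac12\|x-y\|^2+\|Tx-y\|^2,$$
a quadratic version of Berinde's condition [2]. It satisfies (H1) and has $\sigma=-1/2$. Taking $y=Tx$ shows that the iterates of a self-mapping of a closed set converge. Taking $y$ to be their limit then shows that this limit is fixed. We do not characterize (P1) when (H1) fails, or when (H2) fails and $\beta\ne\gamma$.

## 4. Applications

### 4.1. Perturbations of nonexpansiveness

The following family shows that the three properties are different.

**Theorem 4.1.** *Let $\dim H=\infty$ and $\lambda,\mu\in\mathbb R$. Consider the inequality*
$$\|Tx-Ty\|^2\le\|x-y\|^2+\|\lambda(x-Tx)-\mu(y-Ty)\|^2,\qquad(\lambda,\mu)\ne(0,0).\tag{4.1}$$
*Then, (P1) holds if and only if $\lambda^2+\mu^2<2$. Property (P2) holds if and only if $\lambda^2+\mu^2<2$, $\lambda\mu\ge0$, and $\lambda\ne\mu$. Property (P3) fails.*

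*Proof.* Conditions (H1) and (H2) hold, with $\sigma=0$, $p=q=1$, and
$$a=1-\lambda^2,\qquad b=1-\lambda\mu,\qquad c=1-\mu^2,\qquad k=(\lambda-\mu)^2.$$
We may assume $|\lambda|\le|\mu|$, so that $m-b=\lambda(\mu-\lambda)$. Formula (1.3) gives $\Lambda=1$ if $\lambda\mu\ge0$ and $\lambda\ne\mu$. Otherwise, $\Lambda=1-\lambda^2<1$. Apply Theorem 3.1. □

Theorem 1.1 does not apply to (4.1) when $\lambda\mu\ne0$. The diagonal $0<\lambda=\mu<1$ consists of the inequalities defining strict pseudo-contractions. Property (P2) fails there, although it holds at all sufficiently close points off the diagonal.

### 4.2. Kannan mappings

Kannan's theorem [9] in complete metric spaces requires $L<1/2$ in the following condition.

**Theorem 4.2.** *Let $\dim H=\infty$ and $L\ge0$. Every self-mapping of a bounded closed convex subset of $H$ that satisfies*
$$\|Tx-Ty\|\le L(\|x-Tx\|+\|y-Ty\|)\tag{4.2}$$
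*has a fixed point if and only if $L<1/\sqrt2$.*

*Proof.* Inequality (4.2) implies $\|Tx-Ty\|^2\le2L^2(\|u\|^2+\|v\|^2)$. Here, $\sigma=1$ and $a+c=2-4L^2$, so Theorem 3.2 gives sufficiency.

For the inequality $\|Tx-Ty\|^2\le2\|u\|^2$, we have $a+c=0$. Theorem 3.2 supplies a self-mapping of a bounded closed convex set that satisfies this inequality and has no fixed point. Exchanging $x$ and $y$ gives $\|Tx-Ty\|\le\sqrt2\min\{\|u\|,\|v\|\}$. This implies (4.2) with $L=1/\sqrt2$. □

### 4.3. Euclidean spaces

We next use convex hulls of limiting values, a familiar device for discontinuous mappings; compare [5].

**Theorem 4.3.** *Let $n\ge1$. If*
$$m>0\quad\text{and}\quad n(a+c)+2b>0,\tag{4.3}$$
*then (P1) holds in $\mathbb R^n$. Under (H1), (H2), and $\sigma=0$, condition (4.3) is also necessary.*

*Proof.* Assume (4.3) and, without loss of generality, $a\ge c$. Let $T$ be a $Q$-mapping of a compact convex set $C$ into itself. Let $U(z)$ consist of all limits of $x_i-Tx_i$ with $x_i\to z$, constant sequences included.

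The correspondence $z\mapsto z-\operatorname{co}U(z)$ has a closed graph and nonempty compact convex values in $C$. Kakutani's fixed point theorem [7] gives $z$ with $0\in\operatorname{co}U(z)$. For $u,v\in U(z)$,
$$a\|u\|^2-2b\langle u,v\rangle+c\|v\|^2\le0.\tag{4.4}$$
If $0\in U(z)$, take $v=0$ and $u=z-Tz$ to obtain $z=Tz$.

Suppose that $0\notin U(z)$. Taking $u=v$ gives $a+c\le2b$, so $b>0$ by (4.3). When $\|u\|\ge\|v\|$, we have $a\|u\|^2+c\|v\|^2\ge(a+c)\|u\|\|v\|$. Thus, (4.4) implies
$$\frac{\langle u,v\rangle}{\|u\|\|v\|}\ge\frac{a+c}{2b}>-\frac1n\qquad(u,v\in U(z)).$$
By Carathéodory's theorem, $\sum_{i=0}^n\pi_iu_i/\|u_i\|=0$ for some $u_i\in U(z)$ and convex weights $\pi_i$. At least two weights are positive. Squaring the norm yields the contradiction
$$0>\sum_i\pi_i^2-\frac1n\Big(1-\sum_i\pi_i^2\Big)\ge0.$$

For necessity, assume (H1), (H2), and $\sigma=0$. If $p\le0$, then $T_0$ is a $Q$-mapping by Lemma 2.2(a) and (2.5). Thus, we may assume $p>0$.

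If $m\le0$, choose $\tau\in(0,1]$ with $b\tau\le p$. On $[0,1]$, set $T0=1$ and $Tx=(1-\tau)x$ for $x>0$. Lemma 2.2(a) gives $Q\le0$ when $x=y$ or $x,y>0$. For $x=0<y$,
$$Q=a+2(b\tau-p)y+(c\tau-2p)\tau y^2\le0.$$
The reverse order only exchanges $a$ and $c$. Hence, (P1) fails.

If $n(a+c)+2b\le0$, take unit vectors $\xi_0,\dots,\xi_n\in\mathbb R^n$ with sum zero and mutual inner products $-1/n$. On the simplex
$$C=\{x:\langle x,\xi_j\rangle\ge-1\text{ for all }j\},$$
put $Tx=x-\xi_i$, where $i$ maximizes $\langle x,\xi_i\rangle$. This maximum is nonnegative, so $T(C)\subset C$. The choice of $i$ also gives $\langle d,w\rangle\ge0$. Therefore, $Q\le-k\le0$ for equal indices, and $Q\le a+c+2b/n\le0$ for different indices. Again, (P1) fails. □

For example, the inequality $\|Tx-Ty\|^2\le\|x-y\|^2+L\|x-Tx\|^2$, with $L\ge0$, has (P1) in $\mathbb R^n$ exactly when $L<2+2/n$. In infinite dimension, it has (P1) exactly when $L<2$.

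### 4.4. Demimetric mappings and split common fixed point problems

For $\kappa<1$, a mapping $T:C\to H$ with a fixed point is *$\kappa$-demimetric* [18] if
$$(1-\kappa)\|x-Tx\|^2\le2\langle x-z,x-Tx\rangle\qquad(x\in C,\ z\in F(T)).$$

**Theorem 4.4.** *Assume (H1), (H2), $\sigma=0$, and $a+c>0$. Every $Q$-mapping $T:C\to H$ with closed convex domain and $F(T)\ne\emptyset$ is demiclosed and $(1-\Lambda/p)$-demimetric. If $H\ne\{0\}$, no smaller constant is valid for all such mappings.*

*Proof.* Demiclosedness was noted after Lemma 2.3. Taking $y\in F(T)$ in (3.1) gives the demimetric inequality.

For sharpness, define $T:[0,\infty)\to\mathbb R$ by $Tx=x-(2p/\Lambda)x$. By Lemma 2.2(d), $Q\le\Lambda w^2-2p\,dw=0$. For this mapping, the demimetric inequality with $\kappa=1-\Lambda/p$ is an equality. □

The weak convergence theorem of Kondo and Takahashi [15, Theorem 3.1] treats a constraint $Ax\in F(T)$, where $A\ne0$ is a bounded linear operator and $T$ is a demiclosed $\kappa$-demimetric self-mapping of the target space. It allows step sizes in a compact subinterval of $(0,(1-\kappa)/\|A\|^2)$. Under its other hypotheses, Theorem 4.4 therefore allows compact subintervals of
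$$\Big(0,\ \frac{\Lambda}{p\|A\|^2}\Big).$$
For (4.1) with $0<\lambda<\mu$ and $\lambda^2+\mu^2<2$, the upper endpoint is $1/\|A\|^2$. Substituting a fixed point directly into (4.1) gives only $(1-\lambda^2)/\|A\|^2$.

## References

[1] K. Aoyama, S. Iemoto, F. Kohsaka, and W. Takahashi, *Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces*, J. Nonlinear Convex Anal. **11** (2010), 335–343.

[2] V. Berinde, *Approximating fixed points of weak contractions using the Picard iteration*, Nonlinear Anal. Forum **9** (2004), 43–53.

[3] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[4] F.E. Browder and W.V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl. **20** (1967), 197–228.

[5] L.J. Cromme and I. Diener, *Fixed point theorems for discontinuous mapping*, Math. Programming **51** (1991), 257–267.

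[6] K. Goebel and W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

[7] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J. **8** (1941), 457–459.

[8] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo **19** (1943), 269–271.

[9] R. Kannan, *Some results on fixed points*, Bull. Calcutta Math. Soc. **60** (1968), 71–76.

[10] T. Kawasaki, *Fixed point theorems for widely more generalized hybrid mappings in metric spaces, Banach spaces and Hilbert spaces*, J. Nonlinear Convex Anal. **19** (2018), 1675–1683.

[11] T. Kawasaki and T. Kobayashi, *Existence and mean approximation of fixed points of generalized hybrid non-self mappings in Hilbert spaces*, Sci. Math. Jpn. **77** (2014), 13–26.

[12] T. Kawasaki and W. Takahashi, *Existence and mean approximation of fixed points of generalized hybrid mappings in Hilbert spaces*, J. Nonlinear Convex Anal. **14** (2013), 71–87.

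[13] P. Kocourek, W. Takahashi, and J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math. **14** (2010), 2497–2511.

[14] F. Kohsaka and W. Takahashi, *Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces*, Arch. Math. **91** (2008), 166–177.

[15] A. Kondo and W. Takahashi, *Weakly iterative method for solving common fixed point and split common fixed point problems in Hilbert spaces*, Discussion Paper No. E-33, Shiga University, 2024.

[16] G.J. Minty, *On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions*, Bull. Amer. Math. Soc. **76** (1970), 334–339.

[17] W. Takahashi, *Fixed point theorems for new nonlinear mappings in a Hilbert space*, J. Nonlinear Convex Anal. **11** (2010), 79–88.

[18] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal. **24** (2017), 1015–1028.

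[19] W. Takahashi and Y. Takeuchi, *Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space*, J. Nonlinear Convex Anal. **12** (2011), 399–406.
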